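# The Price of Coverage in Massive Populations: Round Complexity of Learning Mean-Field Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkar et al. (2026) learn mean-field equilibria offline when the population acts through an unknown $d$-dimensional statistic. For a finite model class $\Theta$, their sample size scales with $\log|\Theta|$ and not with the number of states, provided a coverage coefficient of the logs is bounded. *How many rounds of data collection does such a guarantee take when coverage is not assumed?*

We answer this question in the worst case over realizable classes. We keep their boundedness, Lipschitz and transition-floor assumptions, fix $d$ and the horizon, and observe rewards with Bernoulli noise. To reach Nash gap $\varepsilon$ with $\mathrm{poly}(|\mathcal A|/\varepsilon)\log|\Theta|$ episodes, order $\varepsilon^{-(d+1)/2}$ rounds are necessary and sufficient in one-step games. At every longer horizon the order is $\varepsilon^{-d}$. For congestion games with $d$ links, the answer lies between $d$ and $d+2$.

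With $R$ rounds below these thresholds, the optimal dependence on the class is $|\Theta|^{1/R}$ up to logarithms, and the cost can be linear in the number of states. In one-step games, a single round suffices if either the feature map or the reward function is known.

## 1 Introduction

In many large-population systems, an agent feels the others only through a few aggregates, such as the loads on a network's links. Makkar et al. (2026) model this by an unknown feature map $f$ with values in $\mathbb R^d$. Rewards and transitions depend on the population through the mean $m$ of $f$.

From $N$ logged episodes with $K$-sample population snapshots, their algorithm attains a Nash gap of order
$$\sqrt{\kappa\left(\frac{\log|\Theta|}{N}+\frac1K\right)}$$
at a fixed horizon. The coefficient $\kappa$ measures how well the logs cover an equilibrium and the deviations from it. They leave open both lower bounds on coverage and an online version of the problem.

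Producing logs with small $\kappa$ is a circular task. To learn the rewards at an aggregate $m$, one must steer the population to $m$, which requires knowledge of the features. Yet the features show themselves only through rewards and transitions. This leads to our question: *How often must a learner redeploy the population before the low-dimensional structure removes the dependence on the state space?*

The closest earlier result is that of Huang, He and Krause (2024), who learn an equilibrium online in $O(\log|\Theta|)$ phases, each of which is itself adaptive. We determine how much adaptivity is needed when the interaction is low-dimensional.

### 1.1 Contributions

All results assume a finite realizable class, fixed $d$ and horizon $H$, the regularity conditions of Section 2, and the observation model of Section 3.

1. We find the **worst-case number of rounds** needed to learn from $\mathrm{poly}(|\mathcal A|/\varepsilon)\log|\Theta|$ episodes as $\varepsilon\to0$.

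   | Games | Rounds |
   |---|---|
   | One-step, feature map or reward function known | $1$ |
   | Congestion games with $d$ links | between $d$ and $d+2$ |
   | General one-step games | $\asymp\varepsilon^{-(d+1)/2}$ |
   | Any fixed horizon $H\ge2$ | $\asymp\varepsilon^{-d}$ |

2. We find the **cost of using fewer rounds**. Below the thresholds, $R$ rounds need order $|\Theta|^{1/R}$ episodes in the worst case. This is attainable up to a factor $\mathrm{poly}(|\mathcal A|/\varepsilon)\log^3|\Theta|$.

3. We prove a **lower bound on the coverage coefficient** of Makkar et al. There are classes with $d=1$ and $H=2$ in which every fixed logging distribution has, for some true model, a coefficient at least linear in the number of states. This holds at every confidence radius above order $1/|\mathcal X|$.

### 1.2 Notation

The state and action spaces $\mathcal X$ and $\mathcal A$ are finite. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $e$ for the last standard basis vector. Total variation and Hellinger distance are $D_{\rm TV}$ and $D_{\rm H}$.

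We fix $d,H\ge1$ and $\tau\in(0,1/4]$. Positive constants $c,C$ depend only on $(d,H,\tau)$ and may change between uses. A quantity is *polynomial* if it is at most $(2|\mathcal A|/\varepsilon)^C$.

## 2 Mean-Field Games with Hidden Representations

For each stage $h\in\{0,\dots,H-1\}$, a model specifies a feature map $f_h:\mathcal X\times\mathcal A\to\mathbb B$, a reward $r_h(x,a,m)\in[0,1]$, and a kernel $T_h(\cdot\mid x,a,m)$, where $m\in\mathbb B$. The initial law $\mu_0$ is known.

A population following a Markov policy $\eta$ has state-action law $\nu_h^\eta$ and representation $m_h^\eta=\mathbb E_{\nu_h^\eta}f_h$. It moves according to $T_h(\cdot\mid\cdot,\cdot,m_h^\eta)$. Freezing these representations gives an MDP. An agent following $\pi$ in that MDP has state-action laws $\nu_h^{\pi;\eta}$ and value $J(\pi;\eta)$. The Nash gap is
$$\operatorname{Gap}(\eta)=\max_\pi J(\pi;\eta)-J(\eta;\eta).$$
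We attach $\theta$ to these objects when the model needs to be named.

**Assumption 1 (Realizability and regularity).** The true model $\theta^\star$ lies in a known finite class $\Theta$. In every model, $r_h$ is $1$-Lipschitz in $m$, $T_h$ is $1$-Lipschitz in $m$ for total variation, and all transition probabilities lie in $\{0\}\cup[\tau,1]$.

These are Assumptions 1–3 of Makkar et al., with the feature bound and Lipschitz constants set to one.

A *congestion game with $d$ links* is a model with $H=1$ and
$$r(x,a,m)=r^0(x,a)-\sum_{j=1}^d f_j(x,a)\,\ell_j(m_j).$$
Here subscripts denote coordinates, $f_j\ge0$, and the latencies $\ell_j$ are nondecreasing. The routing benchmark of Makkar et al. has this form.

## 3 Multi-Round Mean-Field RL Framework

### 3.1 Learners and data

An *episode under $\eta$* is the trajectory of one member of a population following $\eta$. At each stage it includes a Bernoulli observation with mean $r_h(X_h,A_h,m_h^\eta)$.

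In each of $R$ rounds, a learner submits a list of population policies, with repetitions allowed. It receives one independent episode for each entry. The list may depend on $\Theta$, on earlier rounds, and on internal randomness. The learner finally outputs a policy $\widehat\eta$. The case $R=1$ is offline learning with the best possible design of the logs.

Let $n_R(\Theta,\varepsilon)$ be the least $n$ for which some $R$-round learner always uses at most $n$ episodes and satisfies
$$\mathbb P\big(\operatorname{Gap}(\widehat\eta)\le\varepsilon\big)\ge 2/3\qquad\text{for every }\theta^\star\in\Theta.$$

### 3.2 Exact rewards and snapshots

Makkar et al. observe rewards exactly and receive $K$ population samples per stage. Our upper bounds apply to such data, since the learner can add the noise itself and ignore the snapshots.

Our lower bounds transfer with one extra stage. Each hard game has a single nonzero reward, which lies in $[1/4,3/4]$. Use it instead as the probability of moving to a winning state that pays $1$, the alternative being a losing state that pays $0$. This *noiseless version* has the same gaps and gives the same information.

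An episode with independent snapshots at each stage can be simulated from $1+HK$ trajectories. Thus parts (b) and (c) of Theorem 1 bound $N(1+HK)$ in their data model, at horizons $H=2$ and $H\ge3$ respectively. We claim no lower bound for one-step games with exact rewards.

## 4 Round Complexity of Representation Learning

### 4.1 Lower bounds

**Theorem 1 (Too few rounds).** Let $0<\varepsilon\le c$, and let $R\ge1$ satisfy one of the following:

- (a) $H=1$ and $R\le d-1$;
- (b) $H=1$ and $R\le c\,\varepsilon^{-(d+1)/2}$;
- (c) $H\ge2$ and $R\le c\,\varepsilon^{-d}$.

For arbitrarily large $M$, there is a class satisfying Assumption 1 with
$$|\mathcal A|\le C\varepsilon^{-d-1},\qquad |\Theta|\le(CM)^R,\qquad n_R(\Theta,\varepsilon)>M/100.$$
In case (a), the class consists of congestion games with $d$ links. In cases (a) and (b), $|\mathcal X|=M$. In case (c), $|\mathcal X|\le3|\mathcal A|M$.

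In particular, $n_R\ge c|\Theta|^{1/R}$. Section 5 proves part (a), and Apps. A.2–A.3 prove the rest.

### 4.2 Matching upper bounds

**Theorem 2 (Enough rounds).** Under Assumption 1, for $0<\varepsilon\le1$,
$$n_R(\Theta,\varepsilon)\le(2|\mathcal A|/\varepsilon)^C\log(2|\Theta|)$$
in each of the following cases:

- (a) all models are congestion games with $d$ links, and $R\ge d+2$;
- (b) $H=1$ and $R\ge C\varepsilon^{-(d+1)/2}$;
- (c) $R\ge C\varepsilon^{-d}$;
- (d) $H=R=1$, and either all models share $f$ or all models share $r$.

**Theorem 3 (Any number of rounds).** Under Assumption 1, for $0<\varepsilon\le1$ and every $R\ge1$,
$$n_R(\Theta,\varepsilon)\le(2|\mathcal A|/\varepsilon)^C\,|\Theta|^{1/R}\log^3(2|\Theta|).$$

Apps. A.5–A.7 contain the proofs. These are statistical bounds, and we do not claim computational efficiency.

The two exponents have a geometric explanation. Every unsuccessful round reaches a new representation. In a one-step game, mixing policies also reaches the convex hull of the representations seen so far. A convex subset of the ball can grow by $\varepsilon$ only order $\varepsilon^{-(d+1)/2}$ times. With two stages, the dynamics can penalize a population that mixes. The reachable set then need not be convex, and it can grow order $\varepsilon^{-d}$ times.

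### 4.3 Consequence for the coverage coefficient

For a distribution $\mathfrak p$ over logging policies, Makkar et al. define the prediction loss
$$\mathcal L(\theta)=\sum_h\mathbb E_{\rho\sim\mathfrak p}\,\mathbb E_{Y\sim\nu_h^\rho}\Big[2D_{\rm H}^2\big(T_h(\cdot\mid Y,m_h^\rho),T_h^\theta(\cdot\mid Y,m')\big)+\big(r_h(Y,m_h^\rho)-r_h^\theta(Y,m')\big)^2\Big],$$
where $m'=\mathbb E_{\nu_h^\rho}f_h^\theta$ and unmarked objects belong to the true model.

We use one property of their coefficient $\kappa(\pi;\eta;s)$, from their Section 4.2. If it is finite and $\mathcal L(\theta)\le s$, then
$$\big(J_\theta(\pi;\eta)-J(\pi;\eta)\big)^2\le\big(1+(H-1)^2\big)\,\mathcal L(\theta)\,\kappa(\pi;\eta;s).\tag{1}$$
Their equilibrium rate uses $\kappa_{\rm uni}(\eta;s)=\sup_\pi\kappa(\pi;\eta;s)$, with $s$ of order $\log|\Theta|/N+1/K$.

**Corollary 1 (Cost of coverage).** Take the noiseless version of the class constructed for Theorem 1(b), which has $H=2$ and $M+2$ states. Consider any rule that chooses $\mathfrak p$ after $R-1$ rounds and at most $M/100$ episodes. For some true model, with probability at least $2/3$,
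$$\kappa_{\rm uni}(\eta;s)\ge c\,\varepsilon^2M\qquad\text{for all }s\ge C/M\text{ and all }\eta\text{ with }\operatorname{Gap}(\eta)\le\varepsilon.$$

App. A.4 contains the proof. For $R=1$, the corollary covers every logging distribution chosen without knowledge of the true model. It is consistent with the guarantee of Makkar et al. It shows that bounded coverage can presuppose information about the true model that takes many rounds to acquire.

## 5 A Routing Example

All our hard classes hide a sequence of keys. Knowing the first $t-1$ keys lets the population reach representations at which the rewards reveal key $t$, but no later key.

Let $q$ be a power of two. Let $\mu_0$ be uniform on $\{x\in\mathbb F_q^k:x_1=1\}$, a set of size $M=q^{k-1}$. Index the models by
$$\theta=(\theta_1,\dots,\theta_R,\sigma)\in(\mathbb F_q^k)^R\times\{0,1\},\qquad \chi_j(x)=\langle\theta_j,x\rangle.$$
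There are $2(qM)^R$ indices. We call the class *keyed* if it has two properties.

- The states and actions of an episode have a law independent of $\theta$. The only nonzero reward has mean $r^\theta(X_0,A_0,m^\theta(\eta))\in[1/4,3/4]$, where $m^\theta(\eta)$ is the representation at the stage of that reward.
- The conditional mean of that stage's feature given $X_0=x$ depends on $\theta$ only through $\chi_1(x),\dots,\chi_R(x)$ and $\sigma$.

For uniform $\theta$ and fixed $\eta$, put $\bar m_t(\eta)=\mathbb E[m^\theta(\eta)\mid\theta_1,\dots,\theta_{t-1},\sigma]$.

**Lemma 1 (One key per round).** Suppose a keyed class satisfies Assumption 1 and the following conditions.

- **(K1)** For all $t\le R$ and all $\eta$, the function $r^\theta(\cdot,\cdot,\bar m_t(\eta))$ depends on $\theta$ only through $\theta_1,\dots,\theta_t$.
- **(K2)** The first action contains a bit $b_*$, and $\operatorname{Gap}_\theta(\eta)>2\varepsilon$ whenever $\mathbb P_\eta(b_*\ne\sigma)\ge1/2$.

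Then $n_R(\Theta,\varepsilon)>M/100$.

App. A.1 contains the proof.

*Proof of Theorem 1(a).* Take $q\in[4d,8d)$. An action is $(b_1,\dots,b_R,b_*)\in\mathbb F_q^R\times\{0,1\}$. It uses link $j\le R$ if $j$ is the first index with $b_j\ne\chi_j(x)$. If there is no such index, it uses link $R+1$ when $b_*\ne\sigma$, and no link otherwise. Let $f$ be the vector of link indicators, and set
$$r^\theta(x,a,m)=\tfrac34-\tfrac12\sum_jf_j(x,a)\,(m_j-1/q)_+.$$
This is a keyed class of congestion games satisfying Assumption 1.

Using a link $j>t$ requires $b_t=\chi_t(x)$. Such links therefore have load at most $1/q$ under $\bar m_t(\eta)$, and zero latency. The indicators and loads of the other links depend only on $\theta_1,\dots,\theta_t$. This proves (K1).

If $\mathbb P_\eta(b_*\ne\sigma)\ge1/2$, the total load $S=\sum_jm_j$ is at least $1/2$. A deviating agent can avoid every link, so
$$\operatorname{Gap}_\theta(\eta)=\tfrac12\sum_jm_j(m_j-1/q)_+\ge\tfrac12\Big(\frac{S^2}d-\frac Sq\Big)\ge\frac1{16d}.$$
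Thus (K2) holds for $\varepsilon<1/(32d)$, and Lemma 1 applies. ∎

This example spends one coordinate on each key. Parts (b) and (c) fit the largest possible order of keys into $d$ coordinates.

## 6 Related Work

**Coverage in offline games.** Cui and Du (2022) show that covering an equilibrium alone is insufficient in zero-sum Markov games. Zhang, Bai and Jiang (2023) develop the interval method that Makkar et al. adapt. These works take the logs as given, whereas our learner designs them. Zanette (2021) separates the best offline design from online learning in single-agent RL with linear value functions.

**Online mean-field RL.** Huang, He and Krause (2024) use at most $\log_2|\Theta|+1$ elimination phases and sample an agent who deviates from the population. Theorem 2 needs no deviating agent, and its round count is independent of $|\Theta|$. It does require fixed $d$, $H$ and $\tau$, which their result does not. Solving an interpolated game, as in Lemma 3, is related to their bridge policy. Growing a set of responses is the idea behind mean-field PSRO (Muller et al., 2022).

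**Limited adaptivity.** For single-agent linear MDPs, Huang et al. (2022) obtain nearly matching deployment bounds that do not grow with $1/\varepsilon$. Here the number of rounds grows polynomially in $1/\varepsilon$ even at horizon one. Revealing one hidden object per round is a standard device in parallel optimization (Nemirovski, 1994).

**Fixed points.** Brânzei and Li (2022) study Brouwer's problem in rounds. Their algorithm can query any point, so one round of order $\varepsilon^{-d}$ queries suffices. In our hard games the fixed-point map is public, and the difficulty is to bring the population to a given point. Our vector field adapts the tube construction of Hirsch, Papadimitriou and Vavasis (1989). Paying agents to guess a fixed point follows the imitation-game reduction used by Babichenko (2016).

**Other tools.** Lemma 4 uses the net on an enclosing sphere from Dudley (1974) and Bronshtein and Ivanov (1975). App. A.7 uses the exponential shifts of Miller, Peng and Xu (2013).

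## 7 Conclusion and Future Work

For fixed dimension and horizon, a hidden low-dimensional representation permits learning at a cost logarithmic in the class size and free of the number of states. In the worst case, this requires the numbers of rounds given by Theorems 1 and 2.

Three questions remain. We have not optimized the dependence of the constants on $d$ and $H$. Our hard games use polynomially many actions, and the thresholds may be smaller for a bounded action set. For congestion games, the two bounds differ by two rounds.

## Appendix A: Proofs

### A.1 One key per round

*Proof of Lemma 1.* Draw $\theta$ uniformly. Distinct initial states $x,x'$ are linearly independent, so each pair $(\chi_j(x),\chi_j(x'))$ is uniform on $\mathbb F_q^2$. Given $(\theta_{<t},\sigma)$, the vector $m^\theta(\eta)$ is therefore an average of $M$ pairwise independent vectors in $\mathbb B$. For fixed $\eta$,
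$$\mathbb E\big[|m^\theta(\eta)-\bar m_t(\eta)|^2\,\big|\,\theta_{<t},\sigma\big]\le1/M.\tag{2}$$

Fix a learner using at most $n\le M/100$ episodes. Let $\mathsf P$ be the joint law of $\theta$, its internal randomness and its data. Define $\mathsf Q$ in the same way, except that rewards in round $t$ use $\bar m_t(\eta)$ in place of $m^\theta(\eta)$.

By (K1) and induction, the history before round $t$ under $\mathsf Q$ is a function of $\theta_{<t}$ and of noise independent of $\theta$. Hence (2) holds under $\mathsf Q$, conditionally on this history, for every policy submitted in round $t$.

For $u,v\in[1/4,3/4]$, the divergence between Bernoulli laws with these means is at most $\frac{16}3(u-v)^2$. Rewards are $1$-Lipschitz, so the chain rule and Pinsker's inequality give
$$D_{\rm KL}(\mathsf Q\|\mathsf P)\le\frac{16n}{3M},\qquad D_{\rm TV}(\mathsf Q,\mathsf P)\le\sqrt{\frac{8n}{3M}}<\frac16.\tag{3}$$

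Under $\mathsf Q$, the output is independent of $\sigma$. By (K2), it fails with probability at least $1/2$. It therefore fails with probability greater than $1/3$ under $\mathsf P$, and hence for some $\theta$. ∎

### A.2 Nested regions and a map without early fixed points

The next lemma builds nested regions $\{\psi_j\le0\}$. A map $G$ advances by at most one region and has no approximate fixed point in any of them.

**Lemma 2 (Nested regions).** Let $p\in\{1,2\}$. There are $\Lambda\ge1$ and $c>0$, depending only on $d$, with the following property. Suppose $0<\delta\le c$ and $1\le R\le c\,\delta^{-1-(d-1)/p}$. Then there are $\Lambda$-Lipschitz maps
$$G:\mathbb R^d\to\Lambda\mathbb B,\qquad \psi_0\ge\dots\ge\psi_{R-1}:\mathbb R^d\to\mathbb R$$
such that:

- **(L1)** $\psi_j(m-te)=\psi_j(m)-t$ for all real $t$, and $\psi_0\circ G\le2$. If $p=2$, each $\psi_j$ is convex.
- **(L2)** If $j\ge1$ and $\psi_j(G(m))>0$, then $\psi_{j-1}(m)\ge\frac12\max\{\delta,\psi_j(G(m))\}$.
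- **(L3)** Every $m$ satisfies $|G(m)-m|\ge\delta/\Lambda$ or $\psi_{R-1}(m)\ge\delta$.

*Proof.* Write $m=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and define its height by $w=z+(p-1)|y|^2$. Steps 1–3 use the coordinates $(y,w)$ and the box
$$\Omega=[-3,3]^{d-1}\times[-1,2].$$
The coordinate change is bi-Lipschitz on $\Omega$. When $d=1$, the variable $y$ is absent and empty vectors have norm zero.

**Step 1: the regions.** Let $\lambda=32d\delta$, and let $\lambda'$ be the least multiple of $2\delta$ with $\lambda'\ge\lambda^{1/p}$. Consider the grid $(\lambda'\mathbb Z)^{d-1}\times\lambda\mathbb Z$ inside $[0,1]^d$.

Take a self-avoiding grid path that starts at the origin and rises to height $\lambda$. It visits every grid point of that layer, rises one level, and continues in this way. It has order $\delta^{-1-(d-1)/p}$ edges. For small $c$ we may keep just its first $R+2$ edges, $S_0,\dots,S_{R+1}$.

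Put $F_j=S_{j+2}\cup\dots\cup S_{R+1}$ and
$$\psi_j(y,w)=\max_{(y',w')\in F_j}\big\{w-w'+\lambda/2-|y-y'|^p\big\}.$$
These functions decrease with $j$ and have the translation property in (L1). They are $C$-Lipschitz in the original coordinates. For $p=2$, each expression in braces is affine in $(y,z)$ with bounded slope, so $\psi_j$ is convex. In the coordinates $(y,w)$, they are $8d$-Lipschitz on $\Omega$ for the maximum norm.

We need three bounds:

- (i) $\psi_j\ge\lambda/2$ on $F_j$.
- (ii) $\psi_j\le-\lambda/2$ on $S_0\cup\dots\cup S_j$.
- (iii) $\psi_j\le w-\lambda/2$ everywhere, and $\psi_j<0$ on the side walls $\{|y|_\infty=3\}$ of $\Omega$.

Bound (i) is immediate. For (ii), disjoint grid edges are separated by a full grid spacing in some coordinate. Heights never decrease along the path, so $w'-w+|y-y'|^p\ge\lambda$. For (iii), use $w'\ge\lambda$ on $F_0$, and $|y-y'|\ge2$ on the side walls.

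**Step 2: a vector field.** The *tube* consists of the cubes $o+[-\delta,\delta]^d$, where $o$ runs through the points of $2\delta\mathbb Z^d$ on the path. Each cube but the last has an entry facet and an exit facet. The entry facet of the first cube is its bottom.

Identify such a cube with $[-1,1]^d$ so that the entry is $\{v_1=-1\}$ and the exit is either $\{v_1=1\}$ or $\{v_2=-1\}$. In these two cases put, respectively,
$$U(v)=(v_2,\dots,v_d),\qquad U(v)=(\max\{v_1,v_2\},v_3,\dots,v_d).$$
The map $U$ sends the entry and exit facets isometrically onto $[-1,1]^{d-1}$, and $|U|_\infty=1$ on all other facets. Take $U=y/\delta$ on the first cube. Compose the later maps with signed coordinate permutations so that consecutive maps agree on their common facet.

For $\xi\in[-1,1]^{d-1}$ and $0\le\beta\le|\xi|_\infty$, let
$$W(\xi,\beta)=\big(-(1-\beta)\xi,\ 1-2\beta\big).$$
Then $1\ge|W|_\infty\ge\max\{\beta(1-\beta),|1-2\beta|\}\ge1/5$, and $W=-e$ when $\beta=1$. Define a field $V$ as follows.

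- On tube cubes other than the last, $V=W(U,|U|_\infty)$.
- Outside the tube, where $w\ge-\delta$, set $V=-e$.
- Where $w\le-\delta$, let $\xi$ be $y/\delta$ clipped coordinatewise to $[-1,1]$. Set $V=W\big(\xi,|\xi|_\infty(2+w/\delta)_+\big)$.
- On the last cube, extend the boundary values linearly along rays, with value zero at the center.

The definitions agree on common boundaries, and each piece is $C/\delta$-Lipschitz. Hence $V$ is $C/\delta$-Lipschitz.

The map $G_0=\mathrm{id}+\delta V$ is therefore $C$-Lipschitz. It moves every point outside the last cube by at least $\delta/5$. For small $\delta$ it maps $\Omega$ into itself. Indeed, the tube is far from $\partial\Omega$, horizontal motion outside the tube is inward, and the motion is upward near the floor and downward near the ceiling.

**Step 3: (L2) for $G_0$ on $\Omega$.** Suppose $\psi_j(G_0(m))>0$. By (iii), the height of $m$ exceeds $-\delta$. If $m$ is outside the tube, then
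$$\psi_{j-1}(m)\ge\psi_j(m)=\psi_j(G_0(m))+\delta.$$

Otherwise $m$ lies in a cube with center $o$, and $|G_0(m)-o|_\infty\le2\delta$. Thus $\psi_j(o)>-16d\delta=-\lambda/2$, and (ii) gives $o\in F_{j-1}$. By (i),
$$\psi_{j-1}(m)\ge8d\delta,\qquad \psi_j(G_0(m))\le\psi_j(m)+8d\delta\le2\psi_{j-1}(m).$$
In both cases (L2) holds.

**Step 4: extension to $\mathbb R^d$.** In the original coordinates, let $P$ clip $y$ to $[-3,3]^{d-1}$ and then move vertically to the nearest point of $\Omega$. This is a $C$-Lipschitz retraction onto $\Omega$. Put $G=G_0\circ P$. It is bounded and $C$-Lipschitz, and (iii) gives $\psi_0\circ G\le2$.

Consider (L2) for $m\notin\Omega$. If $P(m)$ lies on a side wall or on the floor, then $G(m)$ lies on a side wall or has height at most zero. By (iii), there is nothing to prove. Otherwise $m$ is directly above $P(m)$, so $\psi_{j-1}(m)\ge\psi_{j-1}(P(m))$ and Step 3 applies.

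Finally, consider (L3). If $P(m)$ is outside the last cube, then
$$c\delta\le|G(m)-P(m)|=|P(G(m))-P(m)|\le C|G(m)-m|.$$
If $P(m)$ is in the last cube, then $m=P(m)$, and (i) gives $\psi_{R-1}(m)\ge8d\delta$. Choosing $\Lambda$ large completes the proof. ∎

### A.3 Proof of Theorem 1(b) and (c)

Apply Lemma 2 with $p=2$ for part (b) and $p=1$ for part (c). Set
$$B=3\Lambda^2+\Lambda+8,\qquad\delta=400\Lambda^3B\varepsilon.$$
The permitted values of $R$ then have the stated orders. Use the keys of Section 5 with $q=2$. We describe the feature at the rewarded stage as a vector in $B\mathbb B$. The actual feature is this vector divided by $B$.

**Actions.** Let $I$ be the least integer with $2^{I+1}\delta\ge2$. Put $\delta_0=0$ and $\delta_i=2^i\delta$ for $1\le i\le I$. The intervals $(\delta_i,2^{i+1}\delta]$ cover $(0,2]$.

An action is $a=(u,b_0,\dots,b_I,b_*)$. Here $u$ belongs to a $\delta/(32\Lambda^3)$-net of $B\mathbb B$, and the other entries are bits. Thus $|\mathcal A|\le C\varepsilon^{-d-1}$.

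Let $j_i(u)$ be the largest $j\in\{1,\dots,R\}$ with $\psi_{j-1}(G(u))>\delta_i$, if one exists. The bit $b_i$ is a guess of the value of that key at $x$. Define
$$\Delta^\theta(x,a)=\max\big\{2^{i+2}\delta:\ j_i(u)\text{ exists and }b_i\ne\chi_{j_i(u)}(x)\big\},$$
with an empty maximum equal to zero. Then $0\le\Delta^\theta\le8$.

**Rewards.** For $m\in B\mathbb B$, put
$$\mathrm{cost}^\theta(x,a,m)=\max\Big\{8\Lambda|u-m|,\ \ \Delta^\theta(x,a),\ \ \mathbf 1\{b_*\ne\sigma\}\min\{\delta,\psi_{R-1}(m)\}\Big\}.$$
The reward is $3/4-\mathrm{cost}^\theta/(32\Lambda B)$. It lies in $[1/4,3/4]$ and is $1$-Lipschitz as a function of $m/B$.

**Features and transitions.** In part (b), the feature is $G(u)-\Delta^\theta(x,a)e$.

In part (c), stage 0 has feature $G(u)/\Lambda$, which is not rescaled further. The next state is $(x,a,\omega)$, where $\omega\in\{0,1\}$ and
$$\mathbb P(\omega=1\mid x,a,m_0)=\tfrac14\big(1+|G(u)/\Lambda-m_0|\big)\in[1/4,3/4].$$
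At stage 1, this state receives the reward above, whatever action is taken. Its feature is
$$G(u)-\big(\Delta^\theta(x,a)+\Lambda^2(4\omega-1)\big)e.$$
All other rewards and features are zero, and all other transitions leave the state unchanged.

Both classes are keyed and satisfy Assumption 1. Write $\mathbb E_\eta$ for expectation over $x\sim\mu_0$ and $a\sim\eta_0(\cdot\mid x)$. The representation at the rewarded stage is
$$m^\theta(\eta)=\mathbb E_\eta G(u)-(\mathbb E_\eta\Delta^\theta+\Sigma)\,e,\tag{4}$$
where $\Sigma=0$ in part (b) and $\Sigma=\Lambda\,\mathbb E_\eta|G(u)-\mathbb E_\eta G(u)|$ in part (c). In both cases,
$$\psi_j(\mathbb E_\eta G(u))\le\mathbb E_\eta\psi_j(G(u))+\Sigma.\tag{5}$$
This follows from convexity in part (b) and from the Lipschitz bound in part (c).

**Verification of (K1).** Fix $t\le R$. If $\psi_{t-1}(G(u))\in(\delta_i,2^{i+1}\delta]$, then $j_i(u)\ge t$. Given $\theta_{<t}$, the bit $b_i$ is then wrong with probability $1/2$. Since $\Delta^\theta\ge0$, every $(x,a)$ satisfies
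$$\mathbb E[\Delta^\theta(x,a)\mid\theta_{<t}]\ge\psi_{t-1}(G(u)).$$
Together with (4), (5) and (L1), this shows that $\bar m=\bar m_t(\eta)$ satisfies $\psi_{t-1}(\bar m)\le0$. Also, $\bar m$ depends only on $\theta_{<t}$.

At $\bar m$, the third term of the cost is nonpositive, so $\sigma$ has no effect. Now suppose $j=j_i(u)>t$. Then $\psi_{j-1}(G(u))>\delta_i$, and (L2) gives
$$\psi_{t-1}(u)\ge\psi_{j-2}(u)\ge2^{i-1}\delta.$$
Since $\psi_{t-1}$ is $\Lambda$-Lipschitz, $8\Lambda|u-\bar m|\ge2^{i+2}\delta$. The first term of the cost therefore dominates the contribution of $b_i$, whether that bit is right or wrong. No key after $t$ affects the reward, which proves (K1).

**Verification of (K2).** Let $m=m^\theta(\eta)$ and $\gamma=\mathbb E_\eta\mathrm{cost}^\theta(x,a,m)$. Then
$$\mathbb E_\eta|G(u)-G(m)|\le\gamma/8,\qquad\mathbb E_\eta\Delta^\theta\le\gamma,\qquad\Sigma\le\Lambda\gamma/4.$$
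By (4), $|G(m)-m|\le2\Lambda\gamma$.

Suppose $\mathbb P_\eta(b_*\ne\sigma)\ge1/2$. The first alternative in (L3) gives $\gamma\ge\delta/(2\Lambda^2)$, and the second gives $\gamma\ge\delta/2$. A deviating agent can choose the net point nearest to $m$ and set all bits correctly, at cost at most $\delta/(4\Lambda^2)$. Hence
$$\operatorname{Gap}_\theta(\eta)\ge\frac{\delta}{128\Lambda^3B}>2\varepsilon.$$
Lemma 1 completes the proof. ∎

### A.4 Proof of Corollary 1

Let $\theta$ be the true model, and let $\theta'$ be $\theta$ with $\sigma$ flipped. The two models have the same features. By (K1), their winning probabilities coincide at $\bar m_R(\rho)$. At $m^\theta(\rho)$ they therefore differ by at most $2|m^\theta(\rho)-\bar m_R(\rho)|$, with representations normalized to $\mathbb B$. These probabilities lie in $[1/4,3/4]$, so
$$\mathcal L(\theta')\le C\,\mathbb E_{\rho\sim\mathfrak p}|m^\theta(\rho)-\bar m_R(\rho)|^2.$$

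Under the law $\mathsf Q$ of App. A.1, $\mathfrak p$ depends only on $\theta_{<R}$ and independent noise. By (2) and Markov's inequality, $\mathcal L(\theta')\le C/M$ with $\mathsf Q$-probability at least $0.9$. By (3), this event has $\mathsf P$-probability greater than $2/3$. The same then holds for some fixed $\theta$.

If $\operatorname{Gap}_\theta(\eta)\le\varepsilon$, then (K2) gives $\mathbb P_\eta(b_*=\sigma)>1/2$. Applying (K2) to $\theta'$ gives $\operatorname{Gap}_{\theta'}(\eta)>2\varepsilon$. Thus some $\pi$ has $|J_{\theta'}(\pi;\eta)-J_\theta(\pi;\eta)|>\varepsilon/2$. Now apply (1). ∎

### A.5 Queries and a finite batch of policies

For the upper bounds, put $\delta=c\varepsilon$ with $c$ sufficiently small. A policy is *exploring* if it always gives each action probability at least $\delta/|\mathcal A|$. Set
$$\Gamma=\Big(\frac{|\mathcal A|}{\delta\tau}\Big)^H,\qquad L=2(1+1/\delta)^{d+1},\qquad\zeta=\frac{\delta}{3\Gamma^2L}.$$

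**Queries.** Let $P_\theta^\eta$ be the law of an episode. A *query* at an exploring policy $\eta$ returns a model $\widehat\theta$ with $D_{\rm TV}(P_{\widehat\theta}^\eta,P_{\theta^\star}^\eta)\le\zeta$.

Maximum likelihood on $n'$ episodes implements a query with failure probability at most $|\Theta|\exp(-n'\zeta^2/2)$. To see this, apply Markov's inequality to the square root of each likelihood ratio and use $\sum\sqrt{PP'}\le1-D_{\rm TV}(P,P')^2/2$. Since $1/\zeta$ is polynomial, Theorem 2 reduces to giving algorithms with polynomially many queries. We stop an algorithm if inaccurate answers would make it exceed its query bound.

**Tables.** A *table* $g$ assigns to each $(x,a)$ a joint law of the observed reward and the next state. At the last stage we omit the next state. For $H=1$, a table is thus a function from $\mathcal X\times\mathcal A$ to $[0,1]$.

Let $g_h(m)$ be the true table at $m$, and put $g_h^\eta=g_h(m_h^\eta)$. A query supplies estimates $\widehat g_h^\eta$, namely the tables of $\widehat\theta$ along its own flow under $\eta$.

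Let $\varrho_h$ be the true state-action law under the uniform policy. As Makkar et al. observe, transition supports do not depend on $m$, because a continuous map from $\mathbb B$ to $\{0\}\cup[\tau,1]$ stays in one component. Comparing path probabilities factor by factor gives
$$\nu_h^{\pi;\eta}\le\Gamma\varrho_h\quad\text{for all }\pi,\eta,\qquad\varrho_h\le\Gamma\nu_h^\eta\quad\text{for exploring }\eta.\tag{6}$$

A query at the uniform policy gives a law $\widehat\varrho_h$ within $\zeta$ of $\varrho_h$ in total variation. When $H=1$, we take $\widehat\varrho_0=\varrho_0$, which is known without a query. Define
$$D_h(g,g')=\max_{\nu\le\Gamma\widehat\varrho_h}\ \mathbb E_{(x,a)\sim\nu}D_{\rm TV}\big(g(x,a),g'(x,a)\big),$$
where $\nu$ ranges over probability laws. This pseudometric is known to the learner and convex in each argument. It satisfies
$$D_h(g_h(m),g_h(m'))\le2|m-m'|,\qquad D_h(\widehat g_h^\eta,g_h^\eta)\le\delta/L.\tag{7}$$
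The first bound is Assumption 1. For the second, closeness of the episode laws gives $\mathbb E_{\nu_h^\eta}D_{\rm TV}(\widehat g_h^\eta,g_h^\eta)\le2\zeta$. By (6), the distance is then at most $\Gamma(2\Gamma\zeta+\zeta)\le\delta/L$.

By (6), all but $\Gamma\zeta\le\delta$ of the mass of $\nu_h^{\pi;\eta}$ lies below $\Gamma\widehat\varrho_h$. Let $J_{g'}$ be the value in the MDP with tables $g'=(g'_h)$. Coupling trajectories until their first disagreement gives
$$|J_{g'}(\pi)-J(\pi;\eta)|\le H^2\Big(\delta+\max_hD_h(g'_h,g_h^\eta)\Big)\quad\text{for all }\pi.\tag{8}$$

Each query therefore determines its policy's gap to within $C\delta$. It suffices to query some policy of gap at most $C\delta$ and to output the policy with the smallest estimated gap.

**Lemma 3 (A finite batch).** Let $\mathcal T_0,\dots,\mathcal T_{H-1}$ be nonempty finite sets of tables. Without data, one can construct a set $\mathcal P(\mathcal T)$ of at most $(2|\mathcal A|\max_h|\mathcal T_h|/\delta)^C$ exploring policies, one of which satisfies
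$$\operatorname{Gap}(\eta)\le C\Big(\delta+\max_hD_h(g_h^\eta,\mathcal T_h)\Big).$$

We call such a policy a *witness*. The learner need not know which policy it is.

*Proof.* Let $\alpha=(\alpha_h)$, with each $\alpha_h$ a probability vector on $\mathcal T_h$. Average the tables with these weights, and let $Q^\alpha$ be the optimal action values of the resulting MDP. With $\beta=\delta^{-1}\log(2|\mathcal A|)$, put
$$\eta_h^\alpha(a\mid x)=\frac\delta{|\mathcal A|}+(1-\delta)\frac{\exp(\beta Q_h^\alpha(x,a))}{\sum_{a'}\exp(\beta Q_h^\alpha(x,a'))}.$$
This policy loses at most $\delta+H\delta$ per stage, so it is $C\delta$-optimal in that MDP.

The map $\alpha\mapsto(m_h^{\eta^\alpha})_h$ is $C\beta$-Lipschitz for the $\ell_1$ norm. Indeed, $Q^\alpha$ is $C$-Lipschitz in $\alpha$, and softmax is $2\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$. By induction over stages, the flow is $C$-Lipschitz in the policy, measured in total variation uniformly over states.

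Let $\mathcal P(\mathcal T)$ contain those $\eta^\alpha$ for which each $\alpha_h$ has at most $d+1$ nonzero entries, all multiples of $1/\lceil\beta/\delta\rceil$. This set has the stated size.

Triangulate $[-1,1]^d$ with simplices of diameter at most $\delta$, and extend $g_h$ by projection onto $\mathbb B$. Label each vertex $v$ with a table of $\mathcal T_h$ nearest to $g_h(v)$. Barycentric interpolation gives continuous weights $\alpha_h(m_h)$, each with at most $d+1$ nonzero entries.

By Brouwer's theorem, the map $m\mapsto(m_h^{\eta^{\alpha(m)}})_h$ has a fixed point $m^\circ\in\mathbb B^H$. Round $\alpha(m^\circ)$ to the grid without enlarging its support. The resulting policy $\eta\in\mathcal P(\mathcal T)$ satisfies $|m_h^\eta-m_h^\circ|\le C\delta$.

Every table used at stage $h$ labels a vertex within $C\delta$ of $m_h^\eta$. By (7), that table is within $D_h(g_h^\eta,\mathcal T_h)+C\delta$ of $g_h^\eta$. By convexity, so is the averaged table. Now apply (8). ∎

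### A.6 Proof of Theorem 2

**Lemma 4 (Growth of a convex hull).** Let $0<\delta\le1$. If each of $v_2,\dots,v_T\in\mathbb B$ is at distance at least $\delta$ from the convex hull of its predecessors, and $v_1\in\mathbb B$, then $T\le C\delta^{-(d+1)/2}$.

*Proof.* Take a $\sqrt\delta$-net $\mathcal N$ of the sphere of radius $3$, with $|\mathcal N|\le C\delta^{-(d-1)/2}$. The distance from each net point to the current hull is nonincreasing and stays in $[2,4]$. We show that each new point $v$ lowers one of these distances by $\delta/2$.

Let $v_0$ be the projection of $v$ onto the old hull, and put $u=(v-v_0)/|v-v_0|$. The ray $v+\mathbb R_+u$ meets the sphere at distance at least $2$ from $v$. Choose $o\in\mathcal N$ within $\sqrt\delta$ of the meeting point, and put $a=\langle o-v,u\rangle\ge1$.

The old hull lies in $\{\langle\,\cdot-v_0,u\rangle\le0\}$, so its distance from $o$ is at least $a+\delta$. The new distance is at most
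$$|o-v|\le\sqrt{a^2+\delta}\le a+\delta/2.$$
Hence $T-1\le4|\mathcal N|/\delta$. ∎

**Part (c).** Start with empty sets $\mathcal T_h$ and query the uniform policy. After each round, process the returned tables one at a time. Add a table to $\mathcal T_h$ if its $D_h$-distance from every stored table exceeds $4\delta$. In the next round, query all of $\mathcal P(\mathcal T)$.

By (7), stored tables come from representations more than $\delta$ apart. Thus $|\mathcal T_h|\le C\delta^{-d}$, and every batch has polynomial size.

Let $Z_{t,h}$ be the set of true stage-$h$ representations queried in the first $t$ rounds. Suppose the witness $\eta$ of round $t+1$ satisfies
$$\operatorname{dist}(m_h^\eta,Z_{t,h})\le2\delta\qquad\text{for every }h.\tag{9}$$
Then (7) and the storage rule give $D_h(g_h^\eta,\mathcal T_h)\le9\delta$, so $\operatorname{Gap}(\eta)\le C\delta$. By a packing bound at each stage, (9) can fail in at most $C\delta^{-d}$ rounds.

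**Part (b).** Use the same algorithm with additional queries. Call the uniform policy and all members of the batches $\mathcal P(\mathcal T)$ so far *basic*, including those of the current round. In each round, also query all mixtures of at most $d+1$ basic policies whose weights are multiples of $1/\lceil(d+1)/\delta\rceil$. These mixtures are exploring, and their number is polynomial.

For $H=1$, the map $\eta\mapsto m^\eta$ is linear. By Carathéodory's theorem, every point of $\operatorname{conv}Z_{t,0}$ is within $\delta$ of $Z_{t,0}$. A witness violating (9) is therefore more than $\delta$ from this hull, which contains the representations of all earlier witnesses. By Lemma 4, this happens at most $C\delta^{-(d+1)/2}$ times.

**Part (a).** For $H=1$, we have $D_0(g,g')=\|g-g'\|$, where $\|g\|=\max_{\nu\le\Gamma\varrho_0}\mathbb E_\nu|g|$ is a seminorm. The true tables of a congestion game lie in the span of $r^0,f_1,\dots,f_d$.

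Run $d+2$ rounds, each querying $\mathcal P(\mathcal T)$. Here $\mathcal T$ consists of all linear combinations of at most $d+1$ previously returned tables, with coefficients in $\delta\mathbb Z\cap[-L,L]$, clipped to $[0,1]$. In the first round it contains only the zero table. The number of rounds is fixed, so the total number of queries is polynomial.

Let $g^{(t)}$ be the true table of the witness in round $t$. These $d+2$ tables are linearly dependent. Hence there is a first $t$ such that
$$\Big\|g^{(t)}-\sum_{i<t}a_ig^{(i)}\Big\|\le\delta$$
for some real coefficients $a_i$.

Put $s_j=\|\sum_{i\le j}a_ig^{(i)}\|$, so that $s_{t-1}\le2$. For $j<t$, the table $g^{(j)}$ has seminorm at most one and is more than $\delta$ from the span of its predecessors. Therefore $|a_j|\le s_j/\delta$ and $s_{j-1}\le(1+1/\delta)s_j$. It follows that every $|a_j|\le L$.

Replace each $g^{(i)}$ by its estimate and round the coefficients toward zero. By (7), this changes the combination by at most $2(d+1)\delta$. Clipping cannot increase its distance from $g^{(t)}$. Lemma 3 shows that the witness of round $t$ has gap at most $C\delta$.

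**Part (d).** If $r$ is known, let $\mathcal T$ consist of the tables $r(\cdot,\cdot,v)$ for $v$ in a $\delta$-net of $\mathbb B$. One round of queries at $\mathcal P(\mathcal T)$ suffices by Lemma 3.

If $f$ is known, the learner can compute every $m^\eta$. Query $C\delta^{-d}$ exploring policies whose representations form a $\delta$-net of those of all exploring policies. Let $\mathcal T$ be the returned tables. By (7), the learner now knows the table of every exploring policy to within $3\delta$, and by (8) it knows the gap to within $C\delta$. By Lemma 3, some member of $\mathcal P(\mathcal T)$ has gap at most $C\delta$. Output the member with the smallest estimated gap. ∎

### A.7 Proof of Theorem 3

Run the algorithm of Theorem 2(c) one query at a time, with fixed tie-breaking. It is a decision tree of polynomial depth $Q$. Nodes specify policies, edges specify answers in $\Theta$, and leaves specify outputs. Every path of $\zeta$-accurate answers ends at a policy of gap at most $\varepsilon$.

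**Canonical answers.** Draw independent exponential variables $\xi_{i,\theta'}$, for $i\le Q$ and $\theta'\in\Theta$, with mean $b=\zeta/\log(10Q|\Theta|)$. Define the answer of model $\theta$ to a query $\eta$ at depth $i$ by
$$A_i(\eta,\theta)=\arg\max_{\theta'}\big\{\xi_{i,\theta'}-D_{\rm TV}(P_\theta^\eta,P_{\theta'}^\eta)\big\}.$$
With probability at least $0.9$, all shifts are at most $\zeta$. Every canonical answer is then within $\zeta$ of its model, because the maximum is nonnegative. Each model traces one path through the tree, and the learner can compute these paths without data.

Put $\zeta'=b/(20Q)$. On the path of $\theta^\star$, the query at depth $i$ depends only on shifts from earlier depths. For every real $t$, an exponential variable with mean $b$ satisfies
$$\mathbb P(t<\xi\le t+2\zeta')\le(2\zeta'/b)\,\mathbb P(\xi>t).$$
Condition on the other shifts and sum over the possible maximizers. This shows that the top two scores at depth $i$ are within $2\zeta'$ with probability at most $2\zeta'/b$.

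With probability at least $0.9$, this happens nowhere on the true path. At every node of that path, any $\zeta'$-accurate estimate $\widehat\theta$ then satisfies $A_i(\eta,\widehat\theta)=A_i(\eta,\theta^\star)$.

**Traversing the tree in $R$ rounds.** The *weight* of a node is the number of models whose paths contain it. Before round $t$, the learner is at a leaf or at a node of weight at most $|\Theta|^{1-(t-1)/R}$.

Unless it is at a leaf, it queries every internal node of the current subtree whose weight exceeds $|\Theta|^{1-t/R}$, with accuracy $\zeta'$. There are at most $|\Theta|^{1/R}$ such nodes at each depth. It then follows the canonical answers of its estimates until it reaches a leaf or a node of weight at most $|\Theta|^{1-t/R}$.

If the two events above hold and all estimates are accurate, the learner stays on the true path. After round $R$, it is at a leaf or at a node of weight one. In the latter case it has identified $\theta^\star$ and can finish the path without data.

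Every nonempty round advances at least one level, so there are at most $Q^2|\Theta|^{1/R}$ queries. Using $\lceil2(\zeta')^{-2}\log(10Q^2|\Theta|^2)\rceil$ episodes for each makes all estimates accurate with probability at least $0.9$. The total failure probability is at most $0.3$, and the number of episodes is at most
$$(2|\mathcal A|/\varepsilon)^C\,|\Theta|^{1/R}\log^3(2|\Theta|).\qquad∎$$
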